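# Consistency and a doubling law for dependent tail-free processes

Claude

*Autonomous unpublished manuscript*

## Summary

Tail-free priors were introduced because their posteriors are consistent and asymptotically normal without smoothness conditions on the true distribution. We determine how much of this survives in regression, when the partition is fixed and the logits of the splitting probabilities are independent Gaussian processes. For a compact predictor space, and fully supported continuous processes whose variances are summable over levels, the posterior is weakly consistent at every joint distribution. It is consistent in total variation whenever the relative entropy with respect to the centring distribution is finite.

Asymptotic normality behaves differently. We study the marginal probabilities of finitely many cells under reflecting Whittle–Matérn priors of integer order greater than the dimension of the predictor. We assume that the design density is bounded, and that it and the conditional cell probabilities are bounded away from zero. The Bernstein–von Mises theorem holds at every such distribution if and only if the order at least doubles from each node to its children. With a common order, two or more nodes and a uniform design, the posterior contracts at no polynomial rate for a generic continuous truth. We also give the exact condition for each degree of Sobolev smoothness, allowing responses that are missing or censored at random.

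*Some key words*: Bayesian nonparametrics; Bernstein–von Mises theorem; Censoring; Density regression; Gaussian process; Posterior consistency.

## 1. Introduction

Suppose that $(x_i,y_i)$ $(i=1,\ldots,n)$ are independent copies of a predictor with distribution $Q$ and a real response with conditional distribution $G^0_x$. Jara & Hanson (2011) construct a prior for $\{G_x\}$ by splitting the line repeatedly and taking each splitting probability to be a transformed Gaussian process in $x$. They establish continuity and support properties, but do not study the posterior in large samples. Large-sample behaviour, however, was the original reason for tail-free priors. Without predictors, Freedman (1963) and Fabius (1964) used them to obtain posterior consistency at every distribution, together with asymptotic normality for finitely many cell probabilities. We ask whether these two theorems hold in regression.

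Existing answers place conditions on the truth. Consistency theorems for Bayesian density regression typically require continuity in the predictor and control of the tails or support (Pati et al., 2013; Norets & Pelenis, 2014; Barrientos et al., 2017), unlike the frequentist theorem of Stone (1977). Ghosal & Roy (2006) treat a single binary regression under smoothness assumptions. For Polya trees without predictors, total variation consistency was proved with precision $8^j$ at level $j$ by Barron et al. (1999) and $j^{3+\delta}$ by Walker (2004); see also Corrêa et al. (2025). Castillo (2017) gives Bernstein–von Mises theorems in that setting.

Under Gaussian priors, the posterior of a smooth functional can be biased (Knapik et al., 2011; Castillo, 2012; Castillo & Rousseau, 2015). The closest work to ours is Ray & van der Vaart (2020), who treat one binary regression with missing responses. Their results for Gaussian priors require the regression function to have more than $q/2$ derivatives, where $q$ is the dimension of $x$. Walker (2026) treats functionals of a conditional density, also under smoothness conditions. Breunig et al. (2025) and Yiu et al. (2025) remove bias by correcting the posterior after it has been computed.

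We show that the consistency theorem extends in full, with no condition on the joint distribution. The normality theorem extends only if the priors at different nodes are related in a particular way. For Whittle–Matérn priors, and under positivity conditions, it holds with no smoothness of the truth exactly when each child has at least twice the order of its parent. Thus the deeper regressions must be smoothed more heavily, however rough they are in reality. The obstruction is an interaction between nodes, and so is invisible in a single binary regression.

## 2. Consistency of dependent tail-free processes

### 2·1. *The process*

Let $G_\theta$ be a fixed distribution with a positive density on $\mathbb R$. Let $\pi_j=\{B_\epsilon:\epsilon\in\{0,1\}^j\}$ be the partition of $\mathbb R$ at the quantiles $G_\theta^{-1}(k/2^j)$, labelled so that $B_\epsilon=B_{\epsilon0}\cup B_{\epsilon1}$. A string $\epsilon$ of length $j-1$ is called a node at level $j$. Write $h(t)=e^t/(1+e^t)$, and let the predictor space $\mathcal X$ be a compact metric space.

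**Definition 1** (Jara & Hanson, 2011). *Let $\eta_\epsilon$ be independent zero-mean Gaussian processes on $\mathcal X$. The dependent tail-free process is defined by*
$$G_x(B_{\epsilon0}\mid B_\epsilon)=p_\epsilon(x)=h\{\eta_\epsilon(x)\}.$$

We assume that each $\eta_\epsilon$ has continuous paths and that, at level $j$,
$$\sup_x\operatorname{var}\{\eta_\epsilon(x)\}\le 2/\rho(j),\qquad \sum_j\rho(j)^{-1}<\infty. \tag{1}$$
The usual choice $\rho(j)=cj^2$ is included.

Under the posterior $\Pi_n$ the nodes remain independent. Node $\epsilon$ is updated by the logistic regression of $I(y_i\in B_{\epsilon0})$ on $x_i$, using the observations with $y_i\in B_\epsilon$. We always use this version of the posterior, which is defined for every sample. For a given sample, at most $n$ nodes at level $j$ are updated, and each moves by a squared Hellinger distance $O\{1/\rho(j)\}$. Hence $\Pi_n$ is equivalent to the prior by Kakutani's theorem.

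### 2·2. *Posterior consistency*

Jara & Hanson (2011) compare models by the log pseudo marginal likelihood, the sum of the logarithms of the leave-one-out predictive densities. Let $\mathrm{LPML}_J$ be its value when the process stops at level $J$ and follows $G_\theta$ within cells. The next proposition limits the overfitting that additional levels can cause. It and the theorem that follows are proved in Appendix A.

**Proposition 1.** *Under (1), for every sample and all $J<J'$,*
$$\mathrm{LPML}_{J'}\ge \mathrm{LPML}_J-\frac{9n}{4}\sum_{j=J+1}^{J'}\rho(j)^{-1}.$$

**Theorem 1.** *Assume (1), and that the law of every $\eta_\epsilon$ has full support in $C(\mathcal X)$. Let $Q$ and $\{G_x^0\}$ be arbitrary, and let $\delta>0$.*

(i) *For every cell $B$, almost surely,*
$$\Pi_n\Big\{\int|G_x(B)-G_x^0(B)|\,dQ>\delta\Big\}\to0.$$

(ii) *If $\int \mathrm{KL}(G_x^0,G_\theta)\,dQ<\infty$, where $\mathrm{KL}$ is the Kullback–Leibler divergence, then in probability*
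$$\Pi_n\Big\{\int\|G_x-G_x^0\|_{\rm TV}\,dQ>\delta\Big\}\to0.$$

Since the endpoints of the cells are dense, part (i) gives weak consistency of the conditional distributions in $Q$-measure. The design may be singular, and $G^0_x$ may have atoms and depend on $x$ in any measurable way. Part (i) follows quickly from known tools. Part (ii) rests on the inequality behind Proposition 1, and needs no control of the roughness of the processes at deep levels.

## 3. Asymptotic normality

### 3·1. *Prior specification*

From now on $\mathcal X=[0,1]^q$, and $\mathcal N$ is a finite set of nodes containing the ancestors of each of its members. We write $\epsilon\prec\epsilon'$ if $\epsilon'$ is a proper descendant of $\epsilon$. The leaves are the children of members of $\mathcal N$ that are not in $\mathcal N$. The cut points can now be any fixed points, and the prior within the leaves plays no role.

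Let $e_k$, for $k\in\{0,1,\ldots\}^q$, be the orthonormal basis of $L^2(\mathcal X)$ with $e_k(x)\propto\prod_m\cos(\pi k_mx_m)$. Put $\lambda_k=1+\pi^2|k|^2$. For $u=\sum u_ke_k$ and $v=\sum v_ke_k$, define
$$\langle u,v\rangle_\alpha=\sum_k\lambda_k^\alpha u_kv_k,\qquad W^\alpha=\{u:\|u\|_\alpha<\infty\}.$$
Thus $W^0=L^2$, and $W^\alpha$ consists of the functions whose even, 2-periodic extensions have Sobolev smoothness $\alpha$.

**Definition 2.** *Node $\epsilon$ has order $s_\epsilon$ if*
$$\eta_\epsilon=\sigma_\epsilon\sum_k\lambda_k^{-s_\epsilon/2}\xi_{\epsilon k}e_k,$$
*where $\sigma_\epsilon>0$ and the $\xi_{\epsilon k}$ are independent standard normal variables.*

This is the Whittle–Matérn field with reflecting boundary (Lindgren et al., 2011), whose Matérn smoothness parameter is $s_\epsilon-q/2$. Throughout §§3–4, each node in $\mathcal N$ has an integer order $s_\epsilon>q$. The prior depends on neither $n$ nor the design.

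### 3·2. *Data and functionals*

We allow the response to be observed incompletely. Each record starts at the root. On arrival at $\epsilon\in\mathcal N$, the child containing $y$ is revealed with probability $\kappa_\epsilon(x)$, whatever the position of $y$ in $B_\epsilon$; otherwise the record stops. Complete data correspond to $\kappa_\epsilon=1$.

Let $r_\epsilon$ indicate that the split at $\epsilon$ is observed, and put $z_\epsilon=I(y\in B_{\epsilon0})$. Let $K_\epsilon$ be the product of the continuation probabilities at $\epsilon$ and its ancestors. Node $\epsilon$ is updated using the records with $r_\epsilon=1$, so the posterior does not involve the $\kappa_\epsilon$.

*Condition* 1. For some $c>0$, the density $f_Q$ of $Q$ lies in $[c,1/c]$, and $c\le p^0_\epsilon\le1-c$ and $\kappa_\epsilon\ge c$ for every $\epsilon\in\mathcal N$.

A superscript zero denotes a true value. The functions in Condition 1 need only be measurable.

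Let $\psi(y,x)$ be bounded, and equal to $\psi_B(x)$ when $y$ lies in the leaf $B$. The parameter of interest is
$$\chi=\int m(x)\,dQ(x),\qquad m(x)=\int\psi(y,x)\,dG_x(y).$$
When $\psi$ is the indicator of a cell, $\chi$ is the marginal probability of that cell. In the posterior, $Q$ is replaced by an independent Bayesian bootstrap draw $Q^*$ (Rubin, 1981).

Put
$$D_\epsilon(x)=E_{G_x}\{\psi(y,x)\mid B_{\epsilon0}\}-E_{G_x}\{\psi(y,x)\mid B_{\epsilon1}\},$$
which involves only the descendants of $\epsilon$. The efficient influence function has the familiar form (Robins et al., 1994)
$$\varphi=m^0(x)-\chi^0+\sum_{\epsilon\in\mathcal N}r_\epsilon\{z_\epsilon-p^0_\epsilon(x)\}\frac{D^0_\epsilon(x)}{K_\epsilon(x)}. \tag{2}$$
Set $V=E(\varphi^2)$ and $\hat\chi_n=\chi^0+n^{-1}\sum_i\varphi_i$. With complete data, $\hat\chi_n$ is the sample mean of $\psi(y_i,x_i)$.

We say that the Bernstein–von Mises theorem holds if the posterior law of $n^{1/2}(\chi-\hat\chi_n)$ converges weakly to $N(0,V)$ in probability. When $V>0$, equal-tailed credible intervals then have asymptotically correct coverage and efficient length.

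### 3·3. *The posterior limit*

For each node define
$$\nu_\epsilon(x)=f_Q(x)K_\epsilon(x)G^0_x(B_\epsilon),\qquad \ell_\epsilon=(n\sigma_\epsilon^2)^{-1/(2s_\epsilon)}.$$
With $H(t)=\log(1+e^t)$, let $\bar\eta_\epsilon$ be the unique minimizer over $W^{s_\epsilon}$ of the strongly convex functional
$$\int\nu_\epsilon\{H(\eta)-p^0_\epsilon\eta\}\,dx+\tfrac12\ell_\epsilon^{2s_\epsilon}\|\eta\|^2_{s_\epsilon}. \tag{3}$$
A bar denotes a quantity computed from these nonrandom functions. Put
$$b_n=\int(\bar m-m^0)\,dQ.$$
The next theorem is proved in Appendices B and C.

**Theorem 2.** *Under Condition 1, with integer orders $s_\epsilon>q$, the posterior law of $n^{1/2}(\chi-\hat\chi_n-b_n)$ converges weakly to $N(0,V)$ in probability.*

The shape and spread of the posterior are therefore correct without any smoothness of the truth. The Bernstein–von Mises theorem holds if and only if $n^{1/2}b_n\to0$. Along any subsequence on which $n^{1/2}|b_n|\to\infty$, the coverage of equal-tailed intervals tends to zero.

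### 3·4. *The doubling law*

For $\alpha,\gamma\ge0$, consider the conditions
$$\alpha+\gamma\ge s_\epsilon\qquad(\epsilon\in\mathcal N), \tag{4}$$
$$2\alpha+\max(s_\epsilon,s_{\epsilon'})\ge2s_\epsilon\qquad(\epsilon,\epsilon'\in\mathcal N,\ \epsilon\prec\epsilon'). \tag{5}$$
Let $\mathcal C^\alpha$ be the Banach space of continuous functions in $W^\alpha$, with norm $\|\cdot\|_\infty+\|\cdot\|_\alpha$. A property is called generic if it holds on a countable intersection of dense open sets. The following theorem is proved in Appendix D.

**Theorem 3.** *Let the orders be integers greater than $q$.*

(i) *Suppose that (4) and (5) hold. Then the Bernstein–von Mises theorem holds whenever Condition 1 is satisfied, every $\eta^0_\epsilon$ lies in $W^\alpha$, and every $\kappa_\epsilon$ and $\psi_B$ lies in $W^\gamma$.*

(ii) *Suppose that (5) fails for $\epsilon\prec\epsilon'$. Let $Q$ be uniform, let the continuation probabilities be any positive constants, and let $\psi=I(y\in B_{\epsilon'0})$. For generic logits in $(\mathcal C^\alpha)^{\mathcal N}$,*
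$$\limsup_n n^\beta|b_n|=\infty\quad\text{whenever}\quad 1-\frac{s_\epsilon-\alpha}{\max(s_\epsilon,s_{\epsilon'})}<\beta\le\frac12 .$$
*This range of $\beta$ is not empty.*

(iii) *Suppose that (4) fails at $\epsilon$. Let $Q$ be uniform and $\psi=I(y\in B_{\epsilon0})$. Then $\limsup_n n^{1/2}|b_n|=\infty$ for generic $(\eta^0,\operatorname{logit}\kappa)$ in $(\mathcal C^\alpha)^{\mathcal N}\times(\mathcal C^\gamma)^{\mathcal N}$.*

Condition (4) is the known trade-off for a single Gaussian prior (Knapik et al., 2011; Castillo, 2012; Ray & van der Vaart, 2020), obtained here with no separate lower bound on $\alpha$ or $\gamma$. Condition (5) comes from the tree. Since constants belong to every $W^\gamma$, Theorem 3 has the following consequence.

**Corollary 1.** *Let the orders be integers greater than $q$. Suppose that the data are complete, or that the continuation probabilities are positive constants.*

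(i) *The Bernstein–von Mises theorem holds for all marginal cell probabilities of the tree, at every distribution satisfying Condition 1, if and only if*
$$s_{\epsilon'}\ge2s_\epsilon\quad\text{whenever }\epsilon'\in\mathcal N\text{ is a child of }\epsilon .$$

(ii) *Suppose that there are at least two nodes, all of order $s$. The theorem holds for these probabilities at every such distribution with logits in $W^\alpha$ if and only if $\alpha\ge s/2$. For uniform $Q$ and generic continuous logits, the posterior of some marginal cell probability does not contract at rate $n^{-\beta}$ for any $\beta>0$.*

The factor two has a simple heuristic explanation. A parent of order $s$ shrinks frequency $k$ by a proportion of about $k^{2s}/n$. Its error is integrated against the fitted probability at its child, which contains frequencies up to $n^{1/(2s')}$. For $s'\ge s$, the worst bias is therefore about $n^{s/s'-1}$, and this equals $n^{-1/2}$ at $s'=2s$. The use of unequal smoothing for two nuisance functions has frequentist precedents; see McGrath & Mukherjee (2022).

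## 4. Application

Consider a survival time recorded on a grid $t_1<\cdots<t_J$, with censoring at grid points that is independent of survival given $x$. Take $\mathcal N=\{\emptyset,1,11,\ldots\}$ with $J$ nodes. The splitting probabilities are the discrete hazards $p_1,\ldots,p_J$, and the marginal survival curve is
$$S(t_j)=\int\prod_{i\le j}\{1-p_i(x)\}\,dQ(x).$$
Assume Condition 1, and suppose first that censoring does not depend on $x$.

With orders $s_j=2^{j-1}(q+1)$, the posterior of the curve is asymptotically normal and efficient for all measurable hazards. Joint convergence follows from the Cramér–Wold device. The prognostic information in the predictors is used fully, and the limiting variance is at most that of the Kaplan–Meier estimator. The same conclusion covers an arm of a completely randomized trial, on including the allocation probability in $\kappa_\emptyset$.

With a common order and $J\ge2$, the posterior remains consistent. However, for a uniform design and generic continuous logits it has no polynomial rate, although the Kaplan–Meier estimator converges at rate $n^{-1/2}$. If censoring depends on $x$, the positive conclusion persists whenever the continuation probabilities lie in $W^{s_J}$, and they need not be modelled.

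## 5. Discussion

Independent priors on the nodes make the posterior easy to compute and, under the assumptions of Theorem 1, consistent everywhere. For inference about marginal quantities, the priors at different nodes have to be chosen together. Conditions (4) and (5) describe this choice exactly for the family in Definition 2.

Several restrictions remain. The partition is fixed, so the results do not cover mixing over $\theta$ or a regression function that shifts the cells. They also exclude the finite-dimensional linear specification, which lacks full support. The normal limits are pointwise in the truth and concern finitely many cells, and we make no claim about the whole distribution function. Finally, the spaces $W^\alpha$ impose boundary conditions for large $\alpha$, and priors with other boundary behaviour may have different thresholds.

## Appendix A. Proofs for §2

*Proof of Proposition* 1. Let $L_{ij}=-\log\{2G_{x_i}(B\mid B')\}$, where $B\in\pi_j$ and $B'\in\pi_{j-1}$ contain $y_i$. Let $E_{-i}$ denote posterior expectation with observation $i$ omitted. We show that
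$$\sum_{i=1}^nE_{-i}(L_{ij})\le \frac{9n}{4\rho(j)}. \tag{A1}$$

Fix a node at level $j$, consider only the $N$ observations that reach it, and put $\sigma^2=2/\rho(j)$. Write the vector of values $\eta(x_i)$ as a linear image of a standard normal vector $\xi$. Then
$$L_{ij}=\log\cosh\{\eta(x_i)/2\}\pm\eta(x_i)/2$$
is convex and $\sigma$-Lipschitz in $\xi$. Its prior mean is at most $\sigma^2/8$. The posterior reweights the prior by a decreasing function of $\sum_iL_{ij}$, so the posterior mean of this sum is at most $N\sigma^2/8$.

Now reweight the posterior by $\exp(tL_{ij})$, for $0\le t\le1$. At $t=1$ this removes observation $i$. For every $t$, the density is proportional to $\exp\{-|\xi|^2/2-U(\xi)\}$ with $U$ convex. Under such a density, a $\sigma$-Lipschitz function has variance at most $\sigma^2$ (Brascamp & Lieb, 1976). The derivative in $t$ of the mean of $L_{ij}$ is its variance, so removing observation $i$ raises that mean by at most $\sigma^2$.

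The node thus contributes at most $9N\sigma^2/8$, and summing over nodes gives (A1). This is a stability argument in the spirit of Bousquet & Elisseeff (2002). By posterior independence and Jensen's inequality,
$$\mathrm{LPML}_j-\mathrm{LPML}_{j-1}=\sum_i\log E_{-i}(e^{-L_{ij}})\ge-\sum_iE_{-i}(L_{ij}).\qquad\square$$

*Proof of Theorem* 1(i). We use Theorem 2 of Ghosal et al. (1999). It gives almost sure $L^1$ consistency under two conditions. First, the true density is in the Kullback–Leibler support. Second, for each $\delta>0$ there are sets, with exponentially small prior complements, that are covered by $e^{n\delta}$ balls of $L^1$ radius $\delta$ for large $n$.

Fix a node. Its posterior is that of the model in which $x\sim Q$ and a three-valued response has probabilities
$$G_x^0(B_\epsilon)h(\eta),\qquad G_x^0(B_\epsilon)\{1-h(\eta)\},\qquad 1-G_x^0(B_\epsilon).$$
The divergence from the truth is Lipschitz in $\eta$ for the $L^1(Q)$ norm. It tends to zero along truncations of the true logit, which may be infinite. Continuous functions are dense in $L^1(Q)$ and the node prior $\Gamma$ has full support, so the first condition holds.

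Let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of the reproducing kernel Hilbert space and of $C(\mathcal X)$. Put $\mathcal F_n=\delta n^{1/2}\mathbb H_1+\delta\mathbb B_1$, following van der Vaart & van Zanten (2008). Borell's inequality gives $\Gamma(\mathcal F_n^c)\le e^{-n\delta^2/4}$ for large $n$.

By the Cameron–Martin formula, a uniform ball of radius $\delta$ centred in $\delta n^{1/2}\mathbb H_1$ has mass at least $e^{-n\delta^2/2}\Gamma(\delta\mathbb B_1)$. A maximal packing therefore yields a cover of $\mathcal F_n$ by at most $e^{n\delta^2/2}/\Gamma(\delta\mathbb B_1)$ uniform balls of radius $3\delta$. The uniform distance dominates the $L^1$ distance of the model and $\delta$ is arbitrary, so the second condition holds.

Hence $\int G_x^0(B_\epsilon)|p_\epsilon-p^0_\epsilon|\,dQ$ tends to zero in posterior probability, almost surely. The result follows by induction from
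$$|G_x(B_{\epsilon0})-G^0_x(B_{\epsilon0})|\le|G_x(B_\epsilon)-G^0_x(B_\epsilon)|+G_x^0(B_\epsilon)|p_\epsilon-p^0_\epsilon|$$
and the same inequality for $B_{\epsilon1}$. $\square$

*Proof of Theorem* 1(ii). Let $d_J$ be the $Q$-average of the divergence of $G_x^0$ from $G_\theta$ on $\pi_J$. Then $d_J\uparrow d=\int\mathrm{KL}(G_x^0,G_\theta)\,dQ<\infty$. For a posterior draw $G$, put
$$G_x^J=\sum_{B\in\pi_J}G_x^0(B)\,G_x(\cdot\mid B).$$

Introduce an independent observation $n+1$. For $J'>J$, the divergence of $G_x^0$ from $G_x^J$ on $\pi_{J'}$, averaged over $x$, the posterior and the data, equals
$$d_{J'}-d_J+\sum_{j=J+1}^{J'}E\{E_{-(n+1)}(L_{n+1,j})\}.$$
By exchangeability and (A1), the $j$th summand is at most $9/\{4\rho(j)\}$. Pinsker's inequality and monotone convergence as $J'\to\infty$ give
$$2E\int\|G_x^0-G_x^J\|^2_{\rm TV}\,dQ\le d-d_J+\frac94\sum_{j>J}\rho(j)^{-1}.$$
The right-hand side does not depend on $n$ and tends to zero with $J$. For fixed $J$, part (i) applies to
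$$\|G_x-G_x^J\|_{\rm TV}=\tfrac12\sum_{B\in\pi_J}|G_x(B)-G_x^0(B)|.\qquad\square$$

## Appendix B. The penalized approximation

In Appendices B and C we drop the subscript $\epsilon$ when discussing one node. Positive constants $c$ and $C$ do not depend on $n$, and integrals without a stated measure are Lebesgue integrals. We have $\ell^s\asymp n^{-1/2}$, and Condition 1 gives $c\le\nu\le C$. The Euler equation for (3) is
$$\ell^{2s}\langle\bar\eta,v\rangle_s+\int\nu(\bar p-p^0)v=0\qquad(v\in W^s). \tag{B1}$$
The first lemma replaces the maximum principle, which is unavailable for $s>1$. It uses exponential weights, as in Agmon (1982), on a scale that depends on the unknown maximum.

**Lemma 1.** *Let $F$ be measurable and bounded on bounded sets, with $tF(x,t)\ge c_0|t|-C_0$ and $c_0>0$. Suppose that $u\in W^s$ satisfies*
$$\ell^{2s}\langle u,v\rangle_s+\int F\{x,u(x)\}v(x)\,dx=0\qquad(v\in W^s).$$
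*Then $\|u\|_\infty\le C$ for $\ell\le\ell_0$, where $C$ and $\ell_0$ depend only on $c_0$, $C_0$, $s$ and $q$.*

*Proof.* Let $L=\|u\|_\infty=|u(x_0)|$, and assume that $L\ge1$. Taking $v=u$ and using Sobolev embedding gives $L\le C\ell^{-s}$.

Extend all functions evenly to the torus $(\mathbb R/2\mathbb Z)^q$, over which we integrate in this proof. Averaging a test function over the reflections shows that the equation holds for every periodic test function of Sobolev order $s$. The inner product is then replaced by
$$A(u,v)=\int v(1-\Delta)^su=\sum_{|\mu|\le s}c_\mu\int\partial^\mu u\,\partial^\mu v,\qquad c_\mu\ge1.$$
Write $|v|_j$ for the $L^2$ norm of the derivatives of order $j$.

For $R\le1$, define
$$\omega(x)=\sum_{k\in\mathbb Z^q}\exp\{-(1+|x-x_0-2k|^2/R^2)^{1/2}\}.$$
Then $\omega(x_0)\ge e^{-1}$, $\int\omega^2\le CR^q$, and $|\partial^\mu\omega^{\pm1}|\le CR^{-|\mu|}\omega^{\pm1}$ for $|\mu|\le s$.

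Put $U=\omega u$. By Leibniz's rule, $A(u,\omega^2u)=A(U/\omega,\omega U)$ differs from $A(U,U)$ by at most
$$C\sum_{i,j\le s,\ i+j<2s}R^{i+j-2s}|U|_i|U|_j.$$
The interpolation inequality $|U|_j\le C|U|_0^{1-j/s}|U|_s^{j/s}$ and Young's inequality now give
$$A(u,\omega^2u)\ge\tfrac12|U|_s^2-C_1R^{-2s}|U|_0^2.$$

Choose $R^{2s}=2C_1L\ell^{2s}/c_0$. The preliminary bound on $L$ ensures that $R\le1$ for small $\ell$. Since $|U|_0^2\le L\int\omega^2|u|$, testing the equation with $\omega^2u$ yields
$$\tfrac12\ell^{2s}|U|_s^2+\tfrac12c_0\int\omega^2|u|\le CR^q.$$
Both $|U|_0^2$ and $R^{2s}|U|_s^2$ are therefore at most $CLR^q$. Sobolev's inequality at scale $R$ gives
$$L^2\le C\|U\|_\infty^2\le CR^{-q}(|U|_0^2+R^{2s}|U|_s^2)\le CL.\qquad\square$$

**Lemma 2.** *Under Condition 1, $\|\bar\eta\|_\infty=O(1)$. If $\eta^0\in W^\alpha$ with $0\le\alpha\le s$, then*
$$\|\bar\eta-\eta^0\|_0=o(\ell^\alpha),\qquad\|\bar\eta\|_\alpha=O(1),\qquad\|\bar\eta\|_t=o(\ell^{\alpha-t})\quad(\alpha<t\le2s).$$

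*Proof.* Lemma 1 applies to (B1), because $p^0$ is bounded away from zero and one. It follows that $\nu(\bar p-p^0)=w(\bar\eta-\eta^0)$ for a function $w$ with $c\le w\le C$.

Let $g$ be the projection of $\eta^0$ onto the $e_k$ with $\ell^2\lambda_k\le1$. By dominated convergence,
$$\|\eta^0-g\|_0+\ell^{2s}\|g\|_{2s}=o(\ell^\alpha).$$
Taking $v=\bar\eta-g$ in (B1) gives
$$c\|v\|_0^2\le(C\|\eta^0-g\|_0+\ell^{2s}\|g\|_{2s})\|v\|_0,$$
which proves the first estimate.

Equation (B1) also gives $\|\bar\eta\|_{2s}=\ell^{-2s}\|\nu(\bar p-p^0)\|_0=o(\ell^{\alpha-2s})$. Interpolating $\bar\eta-g$ between orders $0$ and $2s$ proves the second estimate. Interpolating $\bar\eta$ between orders $\alpha$ and $2s$ proves the third. $\square$

The case $\alpha=0$ always applies, so $\bar\eta\to\eta^0$ in $L^2$.

## Appendix C. Proof of Theorem 2

Let $P$ be the law of one record and $\mathbb P_n$ the empirical measure. The node prior $\Gamma$ has squared Cameron–Martin norm $n\ell^{2s}\|\cdot\|_s^2$. By the Cameron–Martin formula and (B1), the posterior law of $u=\eta-\bar\eta$ is proportional to $e^{-n\Lambda_n(u)}\Gamma(du)$, where
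$$\Lambda_n(u)=\mathbb P_n[r\{H(\bar\eta+u)-H(\bar\eta)-\bar pu\}]-(\mathbb P_n-P)\{r(z-\bar p)u\}.$$

Put $a_k=\ell^2\lambda_k$, $\tau=q/2+1/4$ and $\delta_n=(n\ell^q)^{-1/2}\log n$. Define
$$\|u\|_*^2=\sum_k(1+a_k^\tau)u_k^2,\qquad N(u)^2=\sum_k\min(a_k^s,a_k^\tau)u_k^2.$$
Both are finite for $\Gamma$-almost every $u$. For decreasing $F\ge0$, comparison with an integral gives
$$\sum_kF(a_k)\le C\ell^{-q}\int_{\mathbb R^q}F(|v|^2)\,dv. \tag{C1}$$
Since the $e_k$ are uniformly bounded,
$$\|u\|_\infty\le C\ell^{-q/2}\|u\|_*,\qquad\|u\|_*^2\le2\|u\|_0^2+N(u)^2.$$
The assumption $s>q$ gives $n^{1/2}\delta_n^2\to0$ and $\ell^{-q/2}\delta_n\to0$.

Let $M_n$ be either $\mathbb P_n-P$ or $Q^*-Q$. In both cases $E\{(M_nf)^2\}\le2P(f^2)/n$. For nonrandom, uniformly bounded functions $g_n$,
$$\sup_{\|u\|_*\le1}|M_n(g_nu)|=O_P(\delta_n/\log n),\qquad\sup_{\|u\|_*\le1}|M_n(g_nu^2)|=o_P(1). \tag{C2}$$
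Indeed, by the Cauchy–Schwarz inequality the squared suprema are at most
$$\sum_k\frac{\{M_n(g_ne_k)\}^2}{1+a_k^\tau},\qquad\sum_{k,l}\frac{\{M_n(g_ne_ke_l)\}^2}{(1+a_k^\tau)(1+a_l^\tau)},$$
respectively. By (C1), their expectations are $O(\ell^{-q}/n)$ and $O(\ell^{-2q}/n)$.

**Lemma 3.** *Under Condition 1, $\Pi_n(\|u\|_*>\delta_n)\to0$ in probability.*

*Proof.* Under $\Gamma$, the coefficients $u_k$ are independent with variances $(na_k^s)^{-1}$. Let $\Gamma'$ be the centred Gaussian law with variances $\{n(1+a_k^s)\}^{-1}$. By (C1) and $H''\le1/4$,
$$\mathrm{KL}(\Gamma',\Gamma)\le\tfrac12\sum_k\log(1+a_k^{-s})\le C\ell^{-q},\qquad n\int\Lambda_n\,d\Gamma'\le C\ell^{-q}.$$
Jensen's inequality gives $\int e^{-n\Lambda_n}d\Gamma\ge\exp(-C\ell^{-q})$. Also, since $2(s-\tau)>q$,
$$\int e^{nN^2/4}\,d\Gamma\le\exp\Big\{C\sum_k\min(1,a_k^{\tau-s})\Big\}\le\exp(C\ell^{-q}).$$

The function $\Lambda_n+N^2/4$ is convex and vanishes at zero. On the sphere $\|u\|_*=\delta_n$, the function $u$ is uniformly small and $\bar\eta$ is bounded. The first term of $\Lambda_n$ is therefore at least $c\,\mathbb P_n(ru^2)$ there. By (C2), with probability tending to one,
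$$\Lambda_n+N^2/4\ge c\delta_n^2$$
on the sphere, and by convexity also outside it. The posterior mass outside the sphere is then at most $\exp(-cn\delta_n^2+C\ell^{-q})$, which tends to zero. $\square$

The next lemma uses the Laplace transform method of Castillo & Rousseau (2015), with the expansion centred at $\bar\eta$.

**Lemma 4.** *Let $w_n$ be nonrandom and uniformly bounded, with $w_n\to w$ in $L^2$. Put $\iota_n=\nu h'(\bar\eta)$ and*
$$Z_n=n^{1/2}\int\iota_nw_nu-n^{1/2}\mathbb P_n\{r(z-p^0)w\},\qquad V_w=\int\nu h'(\eta^0)w^2.$$
*Under Condition 1, the posterior law of $Z_n$ converges weakly to $N(0,V_w)$ in probability.*

*Proof.* Let $v_n$ minimize $\int\iota_n(v-w_n)^2+\ell^{2s}\|v\|_s^2$. Since $W^s$ is dense in $L^2$, the minimum tends to zero. Hence $v_n\to w$ in $L^2$, $\ell^{2s}\|v_n\|_s^2\to0$ and $\|v_n\|_*=O(1)$. The Euler equation is
$$\ell^{2s}\langle v_n,u\rangle_s=\int\iota_n(w_n-v_n)u,$$
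and Lemma 1 shows that $\|v_n\|_\infty=O(1)$.

Fix $t\in\mathbb R$, and put $A_n=\{\|u\|_*\le2\delta_n\}$. The Cameron–Martin formula gives
$$\Pi_n(A_n+tn^{-1/2}v_n)=\int_{A_n}e^{-T_n(u)}\,d\Pi_n, \tag{C3}$$
where
$$T_n(u)=n\{\Lambda_n(u+tn^{-1/2}v_n)-\Lambda_n(u)\}+tn^{1/2}\int\iota_n(w_n-v_n)u+\tfrac12t^2\ell^{2s}\|v_n\|_s^2.$$

Uniformly on $A_n$, Taylor expansion shows that the first term of $T_n$ equals
$$tn^{1/2}\mathbb P_n\{rh'(\bar\eta)v_nu\}-tn^{1/2}(\mathbb P_n-P)\{r(z-\bar p)v_n\}+\tfrac12t^2V_w+O\{n^{1/2}\mathbb P_n(u^2)\}+o_P(1).$$
By (C2), the remainder is $o_P(1)$, and $\mathbb P_n$ can be replaced by $P$ in the first summand. By convergence in $L^2$, $(\bar p,v_n)$ can be replaced by $(p^0,w)$ in the second. Thus
$$T_n=tZ_n+\tfrac12t^2V_w+o_P(1)$$
uniformly on $A_n$.

For large $n$, both $A_n$ and its translate contain the ball of radius $\delta_n$. By Lemma 3 and (C3),
$$\int_{A_n}e^{-tZ_n}\,d\Pi_n\to e^{t^2V_w/2}$$
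in probability. Every subsequence has a further subsequence on which this holds almost surely for all rational $t$, and the continuity theorem for Laplace transforms completes the proof. $\square$

*Proof of Theorem* 2. As a function of the logits, $m$ has bounded second derivatives. Therefore
$$m-\bar m=\sum_\epsilon\bar G_x(B_\epsilon)h'(\bar\eta_\epsilon)\bar D_\epsilon u_\epsilon+O\Big(\sum_\epsilon u_\epsilon^2\Big).$$
Put $w_{\epsilon n}=\bar G_x(B_\epsilon)\bar D_\epsilon/\{K_\epsilon G_x^0(B_\epsilon)\}$. By Lemma 2, these functions are bounded and converge in $L^2$ to $D^0_\epsilon/K_\epsilon$. Also $\bar m\to m^0$ in $L^2$, so $(Q^*-Q)(\bar m-m^0)=o_P(n^{-1/2})$.

Lemma 3 and (C2) now give
$$\chi-\chi^0-b_n=(Q^*-Q)m^0+\sum_\epsilon\int\iota_{\epsilon n}w_{\epsilon n}u_\epsilon+o_P(n^{-1/2}),$$
where probability refers jointly to the data and the posterior draw. After subtracting $\mathbb P_n\varphi$,
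$$n^{1/2}(\chi-\hat\chi_n-b_n)=n^{1/2}(Q^*-\mathbb P_n)m^0+\sum_\epsilon Z_{\epsilon n}+o_P(1).$$

The leading terms are independent given the data. The first has conditional limit $N\{0,\operatorname{var}_Q(m^0)\}$, by the central limit theorem for the Bayesian bootstrap (Lo, 1987). Lemma 4 gives the other limits. Their variances sum to $V$, because the terms of (2) are orthogonal. $\square$

## Appendix D. Proof of Theorem 3

Let $M_\epsilon=E_{G_x}(\psi\mid B_\epsilon)$. Then
$$\bar M_\epsilon-M^0_\epsilon=(\bar p_\epsilon-p^0_\epsilon)\bar D_\epsilon+p^0_\epsilon(\bar M_{\epsilon0}-M^0_{\epsilon0})+(1-p^0_\epsilon)(\bar M_{\epsilon1}-M^0_{\epsilon1}).$$
Iterating from the root and integrating gives the exact identity
$$b_n=\sum_{\epsilon\in\mathcal N}\int\nu_\epsilon(\bar p_\epsilon-p_\epsilon^0)\,\frac{\bar D_\epsilon}{K_\epsilon}. \tag{D1}$$

*Proof of* (i). Fix a node $\epsilon$, with order $s$ and scale $\ell$. We show that its term in (D1) is $o(\ell^s)$. If $\alpha\ge s$, this follows directly from Lemma 2, so assume that $\alpha<s$.

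Call a uniformly bounded sequence $f_n$ regular if there are uniformly bounded functions $\tilde f_n$ with
$$\|f_n-\tilde f_n\|_0=o(\ell^{s-\alpha}),\qquad\|\tilde f_n\|_{2s-\alpha}=o(\ell^{-s}).$$
For such a sequence, (B1) and Lemma 2 give
$$\Big|\int\nu(\bar p-p^0)f_n\Big|\le C\|\bar\eta-\eta^0\|_0\|f_n-\tilde f_n\|_0+\ell^{2s}\|\bar\eta\|_\alpha\|\tilde f_n\|_{2s-\alpha}=o(\ell^s).$$
It remains to show that $\bar D_\epsilon/K_\epsilon$ is regular.

Moser's inequality states that, for smooth $\Phi$ and $t\ge0$,
$$\|\Phi(f_1,\ldots,f_m)\|_t\le C\Big(1+\sum_i\|f_i\|_t\Big),$$
where $C$ depends on the $f_i$ only through their uniform norms (Taylor, 2011, Ch. 13). As $\Phi$ is also locally Lipschitz, a smooth function of regular sequences is regular. Now $\bar D_\epsilon/K_\epsilon$ is a smooth function of the $\psi_B$, the continuation probabilities, and the $\bar\eta_{\epsilon'}$ with $\epsilon'\succ\epsilon$; here $t\mapsto1/t$ is extended smoothly from $[c,1]$. We check these arguments in turn.

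First, every fixed bounded $f\in W^{s-\alpha}$ is regular. Take $\tilde f_n=\sum_k\zeta(\ell k)f_ke_k$, where $\zeta$ is smooth, radial, compactly supported and equal to one near zero. This is a convolution with a kernel of bounded $L^1$ norm, and both estimates follow by dominated convergence. By (4), this covers the $\psi_B$ and the continuation probabilities.

Next consider a descendant with order $s'>s$ and scale $\ell'$. Condition (5) says that $2s-2\alpha\le s'$. Lemma 2 gives
$$\|\bar\eta_{\epsilon'}\|_{2s-\alpha}=o\{(\ell')^{2\alpha-2s}\}=o(n^{1/2})=o(\ell^{-s}),$$
so we can take $\tilde f_n=\bar\eta_{\epsilon'}$.

Finally, suppose that $s'\le s$. Condition (5) says that $\alpha\ge s/2$, so $\eta^0_{\epsilon'}$ belongs to $W^{s-\alpha}$ and is regular. By Lemma 2,
$$\|\bar\eta_{\epsilon'}-\eta^0_{\epsilon'}\|_0=o\{(\ell')^{\min(\alpha,s')}\}=o(\ell^\alpha)=o(\ell^{s-\alpha}).$$
Hence $\bar\eta_{\epsilon'}$ is regular as well. Thus $n^{1/2}b_n\to0$, and Theorem 2 applies. $\square$

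*Proof of* (ii). We use a category argument, as did Freedman (1965) for inconsistency. It suffices to treat one $\beta$, and then intersect over rational values.

For fixed $n$, strong convexity of (3) shows that $b_n$ is continuous in the uniform norms of the true logits and continuation probabilities. Hence the sets
$$\mathcal U_M=\bigcup_{n\ge M}\{n^\beta|b_n|>M\}\qquad(M=1,2,\ldots)$$
are open, and it remains to show that they are dense. Cosine polynomials are dense in $\mathcal C^\alpha$. We therefore fix such a polynomial $g$ at each node, and construct truths converging to these logits for which $n^\beta|b_n|\to\infty$.

Write $s=s_\epsilon$ and $s^*=\max(s_\epsilon,s_{\epsilon'})$. Choose $\alpha'>\alpha$ with $1-(s-\alpha')/s^*<\beta$, and put
$$k=\lfloor n^{1/(2s^*)}\rfloor,\qquad a=k^{-\alpha'},\qquad \phi(x)=\cos(\pi kx_1).$$
We first prescribe the penalized approximations:
$$\bar\eta_\epsilon=g_\epsilon+a\phi,\qquad h(\bar\eta_{\epsilon'})=h(g_{\epsilon'})+a\phi,$$
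and $\bar\eta=g$ at every other node. We then define the truth, from the root downwards, by
$$p^0_e=h(\bar\eta_e)+\ell_e^{2s_e}\,\nu_e^{-1}(1-\Delta)^{s_e}\bar\eta_e\qquad(e\in\mathcal N). \tag{D2}$$
This is possible because $\nu_e$ involves only the true probabilities at the ancestors of $e$.

To check convergence, call a sequence of smooth, even, periodic functions small if its derivatives of each order $j\ge0$ are uniformly $O(ak^j)$. A small sequence tends to zero in $\mathcal C^\alpha$, since interpolation bounds its norm by $Cak^\alpha$. Smooth transformations preserve small perturbations of a fixed smooth function. Multiplication by functions whose derivatives of order $j$ are $O(k^j)$ also preserves smallness.

We have $n^{-1}=O(a)$, and $k^{2s_e}=O(n)$ at the two perturbed nodes. By induction down the tree, the last term of (D2) is small, and so is $\eta^0_e-g_e$. For large $n$, (D2) therefore defines valid probabilities whose logits converge to the $g_e$. Since (D2) is the Euler equation (B1), the prescribed functions are the minimizers of (3).

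Substitution in (D1) gives
$$b_n=-\frac1n\sum_{e\in\mathcal N}\sigma_e^{-2}\int\frac{\bar D_e}{K_e}(1-\Delta)^{s_e}\bar\eta_e. \tag{D3}$$
Each unperturbed node contributes $O(n^{-1})$. So does $\epsilon'$, because $\bar D_{\epsilon'}/K_{\epsilon'}$ is constant and $\int(1-\Delta)^{s_{\epsilon'}}\bar\eta_{\epsilon'}=\int\bar\eta_{\epsilon'}$.

At $\epsilon$ we have $\bar D_\epsilon/K_\epsilon=\pm w\{h(g_{\epsilon'})+a\phi\}$, where $w$ is fixed, smooth and positive. The cosine coefficients of $wh(g_{\epsilon'})$ decay faster than any power. The corresponding integral in (D3) is therefore
$$\pm a^2(1+\pi^2k^2)^s\int w\phi^2+O(1).$$
Hence
$$n^\beta|b_n|\ge c\,n^{\beta-1+(s-\alpha')/s^*}-o(1)\to\infty.\qquad\square$$

*Proof of* (iii). Use the same argument with $\beta=1/2$, starting from cosine polynomials for both sets of logits. Choose $\alpha'>\alpha$ and $\gamma'>\gamma$ with $\alpha'+\gamma'<s=s_\epsilon$. Put $k=\lfloor n^{1/(2s)}\rfloor$ and $a=k^{-\alpha'}$.

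Prescribe $\bar\eta_\epsilon=g_\epsilon+a\phi$, and $\bar\eta=g$ at all other nodes. Replace $1/\kappa_\epsilon$ by $1/\kappa_\epsilon+k^{-\gamma'}\phi$, which changes its logit by $o(1)$ in $\mathcal C^\gamma$. Define the truth by (D2). The derivatives of order $j$ of each $\nu_e^{-1}$ are still $O(k^j)$, so $\eta^0\to g$ in $(\mathcal C^\alpha)^{\mathcal N}$.

In (D3), every node other than $\epsilon$ contributes $O(n^{-1})$. Since $\bar D_\epsilon=1$, the integral at $\epsilon$ is
$$k^{-\alpha'-\gamma'}(1+\pi^2k^2)^s\int w\phi^2+O(1)$$
for a fixed positive $w$. Thus $n^{1/2}|b_n|\ge c\,k^{s-\alpha'-\gamma'}-o(1)\to\infty$. $\square$
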